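# Fractional Bridges Through Many Snapshots: A Two-Sided Benamou–Brenier Estimate for $H<1/2$ and Nondegenerate Densities on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which flows of densities, bounded above and below on the $d$-dimensional torus, can be generated with finite entropy relative to fractional Brownian motion (fBM) of Hurst index $H<1/2$. The least entropy is comparable to the sum of two explicit terms. One is a Sobolev energy of order $H+1/2$ in time, measured in Wasserstein distance. The other is a Sobolev energy of order $1/(2H)$ in space. The constants do not depend on the noise level, and a discrete version holds for equally spaced snapshots, uniformly in their number. For such densities, this extends the Brownian theory of Carlen, Föllmer and Dawson–Gärtner, up to constants, to a reference with memory. It follows that every $H<1/2$ admits a flow of finite cost that has infinite cost for all other Hurst indices and all Brownian noise schedules. We also obtain a fractional superposition principle for the same class of densities. The estimate fails if densities may vanish, and its natural analogue fails for $H>1/2$.

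## 1 Introduction

Generative bridge models steer a reference process so that it matches observed distributions. The steering effort is measured by relative entropy. Nobis et al. [1] proposed replacing the Brownian reference by an approximation of fBM, in order to model a wider range of temporal behavior. This raises a basic question: which population dynamics can a fractional reference generate, and at what cost?

Two snapshots cannot distinguish the references. After normalization, the endpoint law of fBM does not depend on $H$, so neither does the Schrödinger coupling. In a similar spirit, Knochenhauer [2] showed that memory acts on linear-Gaussian diffusion models only through the noise schedule. We therefore prescribe intermediate marginals too, as in trajectory inference [3].

For Brownian motion (BM) this problem has a classical solution [4–7]. A flow has finite cost exactly when its kinetic energy and its integrated Fisher information are finite. The proof writes down a Markovian drift and applies the Fokker–Planck equation. For fBM, the entropy couples all pairs of times, and the marginals of a controlled process obey no closed equation.

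We solve the problem up to constants for rough fBM on the torus and densities bounded above and below. Our contributions are:

- For $H<1/2$ and such densities, we prove a two-sided estimate of the least entropy, in every dimension and uniformly in the noise level (Theorem 4).
- Under the same assumptions, we estimate the cost of the bridge through $N+1$ equally spaced snapshots, uniformly in $N$. Only pairwise Wasserstein distances and single-snapshot terms enter (Theorem 5).
- For every $\sigma\in(1/2,1)$, we show that each $H^\sigma$ Wasserstein curve of such densities is the marginal flow of a random $H^\sigma$ path of comparable energy (Corollary 6).
- We show that a flow of marginals can single out any given $H<1/2$. We also show that the estimate needs both the lower density bound and the roughness of the noise (Propositions 7 and 8).

## 2 Background

**Bridges with prescribed marginals.** Let $B^H$ be fBM in $\mathbb R^d$ with stationary increments, each coordinate having variance $t^{2H}$. Let $\xi$ be independent and uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $\varepsilon>0$, let $\mathbb Q^\varepsilon$ be the law of $\xi+\sqrt\varepsilon B^H$ on $C([0,1];\mathbb T^d)$.

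A *flow* is a weakly continuous curve $\rho=(\rho_t)_{t\in[0,1]}$ of probability measures on $\mathbb T^d$. A measure or a flow is *$\Lambda$-bounded* if its densities take values in $[\Lambda^{-1},\Lambda]$. The cost of a flow is
$$
\mathcal C_\varepsilon(\rho)=\inf\{D_{\rm KL}(\mathbb P|\mathbb Q^\varepsilon):\mathbb P_t=\rho_t\text{ for all }t\}.
$$
For snapshots $\Pi=(\Pi_0,\dots,\Pi_N)$ at times $t_i=i/N$, define $\mathcal C^N_\varepsilon(\Pi)$ in the same way, with the constraints $\mathbb P_{t_i}=\Pi_i$.

Relative entropy is strictly convex and has weakly compact sublevel sets. A finite infimum is therefore attained by a unique law, the fractional Schrödinger bridge through the data. By Sanov's theorem, $\mathcal C_\varepsilon$ is also the large deviation rate for the empirical flow of independent fractional particles.

**The Brownian formula.** For $H=1/2$, the entropic Benamou–Brenier formula [4–8] reads
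$$
\mathcal C_\varepsilon(\rho)=\frac1{2\varepsilon}\int_0^1|\dot\rho_t|_{W_2}^2\,dt+\frac\varepsilon8\int_0^1\!\!\int\frac{|\nabla\rho_t|^2}{\rho_t}\,dx\,dt+\frac12\int(\rho_0\log\rho_0+\rho_1\log\rho_1)\,dx. \tag{1}
$$
Here $|\dot\rho_t|_{W_2}$ is the metric speed, and both sides may be infinite.

**Transport inequalities.** We use three standard facts.

- **(T1)** If $\phi_v$ is the centered Gaussian law with covariance $vI$, then $W_2^2(\mu,\phi_v)\le2vD_{\rm KL}(\mu|\phi_v)$ [9]. In particular, the squared mean of $\mu$ obeys the same bound.
- **(T2)** If a flow solves $\partial_t\nu+\operatorname{div}(\nu b)=0$, then $W_2(\nu_t,\nu_u)\le\int_t^u\|b_w\|_{L^2(\nu_w)}\,dw$ [10, Theorem 8.3.1].
- **(T3)** For $\Lambda$-bounded densities, $\Lambda^{-1/2}W_2(\mu,\nu)\le\|\mu-\nu\|_{\dot H^{-1}}\le\Lambda^{1/2}W_2(\mu,\nu)$ [11, 12].

Notation is collected in Appendix A, all proofs are in Appendix B, and earlier work is discussed in Appendix C.

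## 3 Steering fractional noise one scale at a time

### 3.1 Fractional noise

Throughout, $s=H+1/2$. Fix an even function $\psi\ge0$ in $C_c^\infty(-\frac12,\frac12)$ with $\int\psi^2=1$, and put $\Gamma=\psi*\psi$. By scaling, there is $c_H>0$ such that
$$
|t|^{2H}=2c_H\int_0^\infty\big(1-\Gamma(t/\tau)\big)\tau^{2H-1}\,d\tau .
$$
Given a ratio $M\ge2$, set
$$
\tau_n=M^{-n},\qquad r_n=\sqrt\varepsilon\,\tau_n^H,\qquad v_n=\frac{c_H}{2H}r_n^2\qquad(n\ge0).
$$

**Definition 1 (Layers of fBM).** Let $Y_0,Y_1,\dots$ be independent smooth centered Gaussian processes in $\mathbb R^d$ with i.i.d. coordinates. For $n\ge1$, each coordinate of $Y_n$ is stationary with covariance
$$
\varepsilon c_H\int_{\tau_n}^{\tau_{n-1}}\Gamma(t/\tau)\tau^{2H-1}\,d\tau.
$$
Each coordinate of $Y_0$ starts at zero and has stationary increments of variance $v(t)=2\varepsilon c_H\int_1^\infty(1-\Gamma(t/\tau))\tau^{2H-1}d\tau$.

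The series $\xi+\sum_nY_n$ converges uniformly on $[0,1]$ almost surely, and its law on the torus is $\mathbb Q^\varepsilon$. The following properties are read off from the covariances. The last one uses that $\hat\Gamma\ge0$ everywhere and $\hat\Gamma>0$ on $[-1,1]$.

- **(N1)** For $n\ge1$, the variable $Y_n(t)$ has law $\phi_{v_{n-1}-v_n}$ and is independent of $\dot Y_n(t)$. The pairs $(Y_n,\dot Y_n)$ at times at least $\tau_{n-1}$ apart are independent.
- **(N2)** For $n\ge0$, each coordinate of $\dot Y_n(t)$ has variance at most $C(H)\,r_n^2/\tau_n^2$.
- **(N3)** The spectral density of $Y_{n+1}$ is at least $c(H)\,\varepsilon\tau_n^{2s}$ on $|\omega|\le1/\tau_n$.

### 3.2 A transport step that preserves path regularity

After adding each layer, we will correct the marginals by a displacement. A deterministic transport map can have a large derivative, which amplifies the velocity of the paths it acts on. The next result uses randomness to bound this amplification by a constant.

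**Proposition 2 (Transport step).** Let $A\ge1$, $\tau\in(0,1]$ and $r>0$. Let $\mu',\mu$ be smooth $A$-bounded flows whose time derivatives are bounded by $A/\tau$ and whose gradients are bounded by $A/r$. Put
$$
D=\nabla\Delta^{-1}(\mu-\mu'),\qquad\|D\|_{\tau,r}^2=\sum_{j+|\alpha|\le d+2}\|(\tau\partial_t)^j(r\nabla)^\alpha D\|_2^2 .
$$
There are a function $\ell\ge0$ on $[0,1]\times\mathbb T^d$ with $\|\ell\|_2\le C\|D\|_{\tau,r}$, and Markov kernels $\mathsf K_t$ from $\mathbb T^d$ to $\mathbb R^d$, with the following properties.

1. If $x\sim\mu_t'$ and $u\sim\mathsf K_t(x,\cdot)$, then $x+u\sim\mu_t$.
2. From any $C^1$ path $x$ and independent randomness, one can measurably construct a $C^1$ path $u$ with $u(t)\sim\mathsf K_t(x(t),\cdot)$ for all $t$. With $\ell$ evaluated at $(t,x(t))$, it satisfies
$$
|u(t)|\le C\ell,\qquad\big(\mathbb E|\dot u(t)|^2\big)^{1/2}\le C\frac\ell\tau+C\frac{\ell}{\ell+r}|\dot x(t)|. \tag{2}
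$$

The constant $C$ depends only on $d$ and $A$.

## 4 The cost of a fractional bridge

For $\sigma\in(0,1)$, define
$$
\mathcal A_\sigma(\rho)=\int_0^1\!\!\int_0^1\frac{W_2^2(\rho_t,\rho_u)}{|t-u|^{1+2\sigma}}\,dt\,du,\qquad
\mathcal F_\varepsilon(\rho)=\int_0^1\sum_{k\ne0}\Big(1+(\varepsilon|k|^2)^{\frac1{2H}}\Big)|\hat\rho_t(k)|^2\,dt .
$$
The first quantity replaces the kinetic energy in (1). The second replaces the Fisher information and the entropy terms.

**Necessary conditions.** Paths of fBM have Sobolev regularity only below order $H$. For $H<1/2$, the marginals of every finite-entropy process gain half a derivative, with no assumption on the densities.

**Proposition 3.** Let $H\in(0,1)$, and let $\mathbb P$ be a path measure with marginal flow $\rho$.

1. If $\sigma\in(0,1)$ and $\sigma\le H+\frac12$, then $\mathcal A_\sigma(\rho)\le C(H,\sigma)\,\varepsilon D_{\rm KL}(\mathbb P|\mathbb Q^\varepsilon)$.
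2. If $\rho_t\le\Lambda$ for all $t$, then $\mathcal F_\varepsilon(\rho)\le C(d,H,\Lambda)\,D_{\rm KL}(\mathbb P|\mathbb Q^\varepsilon)$.

**Continuous observation.** Our main result is that these conditions are also sufficient for rough noise and nondegenerate densities.

**Theorem 4.** Let $0<H<1/2$, $d\ge1$ and $\Lambda\ge1$. There is $C=C(d,H,\Lambda)$ such that, for every $\varepsilon>0$ and every $\Lambda$-bounded flow $\rho$ on $\mathbb T^d$,
$$
\frac1C\,\mathcal C_\varepsilon(\rho)\;\le\;\frac1\varepsilon\int_0^1\!\!\int_0^1\frac{W_2^2(\rho_t,\rho_u)}{|t-u|^{2+2H}}\,dt\,du+\mathcal F_\varepsilon(\rho)\;\le\;C\,\mathcal C_\varepsilon(\rho).
$$
In particular, a process of finite entropy with marginals $\rho$ exists if and only if
$$
\rho-1\in H^{H+\frac12}\big(0,1;\dot H^{-1}(\mathbb T^d)\big)\cap L^2\big(0,1;H^{\frac1{2H}}(\mathbb T^d)\big).
$$

Lowering $H$ thus admits flows that are rougher in time, but requires them to be smoother in space.

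The estimate has a Fourier form. Extend $\rho$ evenly and $2$-periodically in time, and put
$$
\mathcal N_\varepsilon(\rho)=\sum_{\omega\in\pi\mathbb Z}\sum_{k\ne0}\Big(\frac{|\omega|^{2s}}{\varepsilon|k|^2}+(\varepsilon|k|^2)^{\frac1{2H}}+1\Big)|\hat\rho(\omega,k)|^2 .
$$
For $H<1/2$ and $\Lambda$-bounded flows, (T3) and the Fourier description of the Gagliardo seminorm give
$$
\mathcal N_\varepsilon(\rho)\asymp\varepsilon^{-1}\mathcal A_s(\rho)+\mathcal F_\varepsilon(\rho). \tag{3}
$$

**Finitely many snapshots.** The same description holds at every sampling rate.

**Theorem 5.** Let $0<H<1/2$, and let $\Pi_0,\dots,\Pi_N$ be $\Lambda$-bounded densities on $\mathbb T^d$. Then
$$
\mathcal C^N_\varepsilon(\Pi)\asymp\frac1{\varepsilon N^2}\sum_{i\ne j}\frac{W_2^2(\Pi_i,\Pi_j)}{|t_i-t_j|^{2+2H}}+\frac1N\sum_{i=0}^N\sum_{k\ne0}\min\Big\{1+(\varepsilon|k|^2)^{\frac1{2H}},N\Big\}|\hat\Pi_i(k)|^2 ,
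$$
with constants depending only on $d,H,\Lambda$.

For $N=1$ the right side does not depend on $H$. The effect of the Hurst index emerges as snapshots are added.

**Removing the noise.** The superposition principle represents a Wasserstein curve of finite kinetic energy by random $H^1$ paths [10, Theorem 8.2.1]. Our construction gives a fractional version.

**Corollary 6.** Let $\sigma\in(1/2,1)$, and let $\rho$ be a $\Lambda$-bounded flow with $\mathcal A_\sigma(\rho)<\infty$. There is a continuous process $\gamma$ in $\mathbb R^d$ whose projection to $\mathbb T^d$ has marginals $\rho$, such that
$$
\mathcal A_\sigma(\rho)\le\mathbb E\int_0^1\!\!\int_0^1\frac{|\gamma_t-\gamma_u|^2}{|t-u|^{1+2\sigma}}\,dt\,du\le C(d,\sigma,\Lambda)\,\mathcal A_\sigma(\rho).
$$

Combine this with Proposition 3. For $H<1/2$, any finite-entropy process with $\Lambda$-bounded marginals shares them with a process whose paths lie in $H^{H+1/2}$. This is a fractional counterpart of the probability flow of a diffusion model.

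## 5 Examples

**Marginals that determine the Hurst index.** The conditions in time and in space move in opposite directions as $H$ varies. Hence no two of the classes in Theorem 4 are nested.

**Proposition 7.** For $0<H<1/2$, let
$$
\rho_t(x)=1+\frac18\sum_{j\ge1}j^{-2}\Big(2^{-j(H+\frac12)}\cos(2^j\pi t)\cos(2\pi x_1)+2^{-\frac j{2H}}\cos(2^{j+1}\pi x_1)\Big).
$$
This flow has finite cost for Hurst index $H$, and infinite cost for every other index in $(0,1)$. It also has infinite cost relative to $\xi+B^{1/2}_{a(t)}$, for every continuous nondecreasing schedule $a:[0,1]\to[0,\infty)$.

**Travelling waves.** One family of flows shows the limits of Theorem 4.

**Proposition 8.** Let $\varepsilon=1$ and $\rho^V_t(x)=f(x_1-Vt)$, where $f$ is a smooth nonconstant density on the circle. Let $V\to\infty$ through the integers.

1. Suppose $H<1/2$. Then $\mathcal A_s(\rho^V)+\mathcal F_1(\rho^V)\asymp V^{1+2H}$. If $f>0$, the cost has the same order. If $f$ vanishes on an interval, the cost is at least $(V-1)^2/2$.
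2. Suppose $H>1/2$. There is $f>0$ for which $\mathcal C_1(\rho^V)=O(V^2)$, whereas $\mathcal N_1(\rho^V)\ge cV^{1+2H}$.

A positive wave can pass through particles that oscillate in place. A wave with gaps must carry its particles along, and pairwise Wasserstein distances do not record this accumulated motion.

## 6 Conclusion

For rough fBM on the torus and densities bounded above and below, the cost of matching marginals splits, up to constants, into a cost of motion and a cost of spatial structure. The two have Sobolev orders $H+1/2$ and $1/(2H)$. In this precise sense a fractional reference changes what a bridge model can express.

The constants are not sharp, and those in Theorems 4 and 5 depend on the dimension and the density bounds. The reference is exact fBM with stationary increments; we do not treat the Riemann–Liouville process or the finite Markov approximations used in [1]. We leave open the characterization for densities that may vanish, and for $H>1/2$.

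## A Notational conventions

| Symbol | Meaning |
|---|---|
| $\hat f(k)$ | Fourier coefficient, with $k\in2\pi\mathbb Z^d$ |
| $\dot H^{-1}$ | Space with squared norm $\sum_{k\ne0}\lvert k\rvert^{-2}\lvert\hat f(k)\rvert^2$ |
| $\lVert\cdot\rVert_2$ | $L^2$ norm in all deterministic variables |
| $\lVert\cdot\rVert$ | For a random path, $L^2$ norm in time and probability |
| $\mathbb B$ | Unit ball of $\mathbb R^d$ |
| $\asymp$ | Comparison in both directions up to constants |

Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. Constants $c,C$ may change from line to line. They never depend on $\varepsilon$, on $N$, or on a scale index.

## B Mathematical framework

### B.1 Proof of Proposition 3 and of the lower bounds on the cost

Take $M=2$, and assume $\mathsf E=D_{\rm KL}(\mathbb P|\mathbb Q^\varepsilon)<\infty$. Weight the law of $(\xi,Y_0,Y_1,\dots)$ by $d\mathbb P/d\mathbb Q^\varepsilon$, evaluated at $\xi+\sum_nY_n$. In this subsection, laws and expectations refer to the weighted measure.

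**Step 1: entropy at each scale.** Let $\mathsf E_0$ be the entropy of $(\xi,Y_0)$ relative to its unweighted law. For $n\ge1$, let $\mathsf E_n$ be the mean entropy of the conditional law of $Y_n$ given $(\xi,Y_0,\dots,Y_{n-1})$, again relative to the unweighted law. The chain rule gives $\sum_n\mathsf E_n\le\mathsf E$.

For $n\ge1$, let $e_n(t)^2$ be the same conditional entropy for the vector $(Y_n(t),\dot Y_n(t))$. Put $e_0(t)^2=\mathsf E_0$. Entropy relative to a product measure is superadditive. By (N1), the sum of $e_n(t)^2$ over any set of times at least $\tau_{n-1}$ apart is therefore at most $\mathsf E_n$. Splitting the interval, or the grid, into such sets gives
$$
\int_0^1e_n^2\,dt\le2\tau_n\mathsf E_n,\qquad\frac1N\sum_ie_n(t_i)^2\le\Big(2\tau_n+\frac1N\Big)\mathsf E_n .
$$
Both bounds also hold for $n=0$. With $\eta_n^2=\sum_{m\ge n}e_m^2$, we obtain
$$
\sum_{n\ge0}\tau_n^{-1}\|\eta_n\|_2^2\le4\mathsf E,\qquad\sum_{n:\,\tau_n\ge1/N}\tau_n^{-1}\frac1N\sum_i\eta_n(t_i)^2\le6\mathsf E. \tag{4}
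$$

Let $S_n=\xi+Y_0+\dots+Y_n$, and let $\nu_n(t)$ be the law of $S_n(t)$ on the torus. Set
$$
\nu_0'=1,\qquad\nu_n'=\nu_{n-1}*\phi_{v_{n-1}-v_n},\qquad g_n=\nu_n*\phi_{v_n},\qquad g_{-1}=1 .
$$
Thus $g_{n-1}=\nu_n'*\phi_{v_n}$ for all $n\ge0$, and $g_n(t)\to\rho_t$ weakly.

Consider the random sequence
$$
\big(S_n(t),\dot Y_n(t),Y_{n+1}(t),Y_{n+2}(t),\dots\big). \tag{5}
$$
Compare its law with the product of $\nu_n'(t)$ and the unweighted Gaussian laws of the other entries. The first two entries have relative entropy at most $e_n(t)^2$. This follows from data processing, using (N1) if $n\ge1$ and the uniformity of $\xi$ under the reference if $n=0$. By convexity, each later entry $Y_m(t)$ adds at most $e_m(t)^2$. So (5) has relative entropy at most $\eta_n(t)^2$. In particular, at each time,
$$
D_{\rm KL}(\nu_n|\nu_n')\le e_n^2,\qquad D_{\rm KL}(\rho_t|g_{n-1})\le\eta_n^2. \tag{6}
$$

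**Step 2: regularity in time.** For $n\ge1$, apply (T1) to the conditional law of $Y_n(t)$. This gives $W_2(g_n,g_{n-1})\le W_2(\nu_n,\nu_n')\le Cr_ne_n$. Summing over finer scales,
$$
W_2(\rho_t,g_n(t))\le Cr_n\eta_n(t).
$$

Next apply (T1) to the law of $\dot Y_j(t)$ given the other entries of (5), taken at index $j$. For $n\ge j$, those entries determine $S_n(t)$. By (N2),
$$
\mathbb E\big|\mathbb E[\dot Y_j(t)\mid S_n(t)]\big|^2\le C(r_j/\tau_j)^2\eta_j(t)^2 .
$$
The flow $\nu_n$ solves the continuity equation with velocity $\mathbb E[\dot S_n(t)\mid S_n(t)]$. Use (T2) and the fact that convolution contracts $W_2$. For $t<u$ and every $n$,
$$
W_2(\rho_t,\rho_u)\le Cr_n\big(\eta_n(t)+\eta_n(u)\big)+C\sum_{j\le n}\frac{r_j}{\tau_j}\int_t^u\eta_j . \tag{7}
$$

Put $a_j=\tau_j^{-1/2}\|\eta_j\|_2$, so that $r_j\|\eta_j\|_2\le\sqrt\varepsilon\,\tau_j^\sigma a_j$. For $h\in(\tau_{n+1},\tau_n]$, estimate (7) gives
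$$
\tau_n^{-\sigma}\Big(\int_0^{1-h}W_2^2(\rho_t,\rho_{t+h})\,dt\Big)^{1/2}\le C\sqrt\varepsilon\sum_{j\le n}2^{-(1-\sigma)(n-j)}a_j .
$$
Square, integrate against $dh/h$, and sum over $n$. Young's convolution inequality and (4) prove part 1. No constant has depended on $d$.

**Step 3: regularity in space.** Fix a time at which $\rho=\rho_t\le\Lambda$. The densities $g_n$ need not obey this bound, so we use the function $\Theta(x)=\sqrt{1+x^2}-1$. It is convex and even, and satisfies $\Theta(x)\le\min(x^2,|x|)$ and $\Theta(2x)\le4\Theta(x)$.

By (6), $\|\sqrt\rho-\sqrt{g_{n-1}}\|_2^2\le\eta_n^2$. Where $g_{n-1}>4\Lambda$, the integrand is at least $g_{n-1}/4$. Elsewhere it is at least $(\rho-g_{n-1})^2/(9\Lambda)$. Hence
$$
\int\Theta(\rho-g_{n-1})+\int_{\{g_{n-1}>4\Lambda\}}g_{n-1}\le C\eta_n^2,\qquad\|\rho-1\|_2^2\le C\eta_0^2. \tag{8}
$$

Fix an integer $p>1/H$, and put $f_n=g_n-g_{n-1}=(\nu_n-\nu_n')*\phi_{v_n}$. By Cauchy–Schwarz,
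$$
|r_n^p\nabla^pf_n|^2\le2w_n(g_n+g_{n-1}),\qquad w_n=\big(\sqrt{\nu_n}-\sqrt{\nu_n'}\big)^2*\frac{r_n^{2p}|\nabla^p\phi_{v_n}|^2}{\phi_{v_n}} .
$$
By (6), $\int w_n\le Ce_n^2$. Use $\Theta(x)\le x^2$ where $g_n+g_{n-1}\le8\Lambda$. Elsewhere use $\Theta(x)\le|x|$ together with (8). This yields
$$
\int\Theta(r_n^p|\nabla^pf_n|)\le C\eta_n^2 .
$$

Let $\delta_a^p$ be the $p$-th finite difference with step $|a|\le r_m$. Apply it to
$$
\rho=1+\sum_{n=0}^mf_n+(\rho-g_m).
$$
Each $|\delta_a^pf_n|$ is bounded by $(r_m/r_n)^p$ times an average of translates of $r_n^p|\nabla^pf_n|$. These weights have bounded sum. Since $|\delta_a^p\rho|\le2^p\Lambda$, Jensen's inequality gives
$$
\|\delta_a^p\rho\|_2^2\le C\int\Theta(\delta_a^p\rho)\le C\sum_{n\le m}2^{-Hp(m-n)}\eta_n^2 .
$$
Averaging over $|a|\le r_m$, we get
$$
\sum_{|k|\ge1/r_m}|\hat\rho(k)|^2\le C\sum_{n\le m}2^{-Hp(m-n)}\eta_n^2 .
$$
Fix $T\in[1,\infty]$, multiply by $2^m$, and sum over $2^m\le T$. Since $Hp>1$, this and (8) give
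$$
\sum_{k\ne0}\min\Big\{1+(\varepsilon|k|^2)^{\frac1{2H}},T\Big\}|\hat\rho_t(k)|^2\le C\sum_{n:\,2^n\le T}2^n\eta_n(t)^2. \tag{9}
$$
Take $T=\infty$ and integrate in time. By (4), this proves part 2. The lower bound on the cost in Theorem 4 follows.

**Step 4: snapshots.** Suppose $H<1/2$ and $\mathbb P_{t_i}=\Pi_i$. Sum (9) over the grid with $T=N$, and use (4). This bounds the second term in Theorem 5 by $C\mathsf E$.

For a lag $q/N\in(\tau_{n+1},\tau_n]$, estimate (7) and Cauchy–Schwarz give
$$
\Big(\frac1N\sum_iW_2^2(\Pi_i,\Pi_{i+q})\Big)^{1/2}\le Cr_n\Big(\frac1N\sum_i\eta_n(t_i)^2\Big)^{1/2}+C\tau_n\sum_{j\le n}\frac{r_j}{\tau_j}\|\eta_j\|_2 .
$$
There are at most $N\tau_n$ such lags, and none if $\tau_n<1/N$. Summing as in Step 2, with both parts of (4), bounds the first term in Theorem 5 by $C\mathsf E$. ∎

### B.2 Proof of Proposition 2

If $D\equiv0$, take $\ell=0$ and $u=0$. Otherwise put
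$$
G=|D|+\tau|\partial_tD|+r\sum_i|\partial_{x_i}D|,
$$
and let $L=L(d,A)$ be a large constant, fixed in Step 3.

**Step 1: a slowly varying radius.** We construct a smooth function $\ell>0$ with
$$
G\le\frac{2\ell}L,\qquad|\nabla\ell|\le\frac{C(d)}L\,\frac\ell{\ell+r},\qquad|\nabla^2\ell|\le\frac C{\ell+r},\qquad\frac{|\partial_t\ell|}\ell+|\partial_t\nabla\ell|\le\frac C\tau. \tag{10}
$$
For $(t,x)\in\mathbb R\times\mathbb R^d$, define
$$
\ell_0(t,x)=\sup_{t'\in[0,1],\,x'\in\mathbb R^d}g\exp\Big(-\frac{|t-t'|}\tau-\frac{|x-x'|}{L(g+r)}\Big),\qquad g=LG(t',x').
$$
This function is positive and periodic in $x$, and $\ell_0\ge LG$. Moreover, $\log\ell_0$ is $\tau^{-1}$-Lipschitz in time, and $\ell_0+r\log\ell_0$ is $L^{-1}$-Lipschitz in space. Indeed, each nonzero function in the supremum has both properties.

Let $\varphi_j$ be a fixed space-time mollifier, rescaled to have support in $|t|\le\tau/4$ and $|x|\le L(2^j+r)/5$. Set
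$$
\ell=\sum_{j\in\mathbb Z}2^j\,\mathbf 1_{\{\ell_0\ge2^j\}}*\varphi_j .
$$
By the two Lipschitz bounds, the $j$-th convolution equals $1$ where $\ell_0>2^{j+1}$ and equals $0$ where $\ell_0<2^{j-1}$. Hence $\ell_0/2\le\ell\le4\ell_0$. Near any point, at most three terms are nonconstant, and for them $2^j\asymp\ell$. Differentiating these terms proves (10).

**Step 2: the size of the radius.** Let
$$
G^*(t,x)=\sup_{t',x'}G(t',x')\exp\Big(-\frac{|t-t'|}\tau-\frac{|x-x'|}{2Lr}\Big).
$$
Apply the Sobolev inequality on cylinders of duration $\tau$ and radius $r$. It bounds $(G^*)^2$ by the convolution of the integrand of $\|D\|^2_{\tau,r}$ with a kernel of bounded mass. Thus $\|G^*\|_2\le C\|D\|_{\tau,r}$. The terms of $\ell_0$ with $g\le r$ are at most $LG^*$.

For the other terms we use the bound on the divergence. Let $E$ be a gradient field with $|\operatorname{div}E|\le2A$, and let $\beta_h$ be the uniform density on $h\mathbb B$. The Dirac mass minus $\beta_h$ equals $\Delta\Phi_h$, where $\Phi_h$ is radial and supported in the closure of $h\mathbb B$. Gauss's theorem gives $\|\nabla\Phi_h\|_1\le h$. Since $\Delta E=\nabla\operatorname{div}E$,
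$$
|E-E*\beta_h|=|\nabla\Phi_h*\operatorname{div}E|\le2Ah .
$$
This applies to $D$, to $\tau\partial_tD$ and to each $r\partial_{x_i}D$. Therefore $G\le G*\beta_h+2A(d+2)h$ for every $h>0$.

Choose $h=G(t',x')/(4A(d+2))$, and let $\mathcal M$ be the spatial Hardy–Littlewood maximal operator. For every $x$,
$$
G(t',x')\le2\,G*\beta_h(t',x')\le2\Big(1+\frac{|x-x'|}h\Big)^d\mathcal MG(t',x).
$$
If $g>r$, then $h\asymp L(g+r)$, so the spatial exponential in $\ell_0$ absorbs the polynomial factor. Also, $e^{-|t-t'|/\tau}G(t',\cdot)\le G^*(t,\cdot)$. We conclude that $\ell_0\le C\mathcal MG^*$. The maximal inequality gives $\|\ell\|_2\le C\|D\|_{\tau,r}$.

**Step 3: the kernel.** We suppress $t$. Let $\kappa\in C_c^\infty(\mathbb B)$ be an even probability density, and let $\kappa_0=1/|\mathbb B|$. Take $L$ large enough that $|\nabla\ell|\le1/2$. For $z\in\mathbb B$, put
$$
\Psi(y,z)=y-\ell(y)z,\qquad J(y,z)=\det\partial_y\Psi=1-z\cdot\nabla\ell(y)\in[\tfrac12,\tfrac32].
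$$
Each $\Psi(\cdot,z)$ is a diffeomorphism of the torus, and $\ell(\Psi)/\ell(y)\in[\frac12,\frac32]$. On $\mathbb T^d\times\mathbb B$, with $\ell=\ell(y)$, define
$$
a=\kappa J\mu'(\Psi),\qquad b=a-\ell^{-1}\operatorname{div}_z\big(\kappa JD(\Psi)\big)+A^{-1}(\kappa_0-\kappa)J .
$$
We check three properties.

First, $\int b\,dz=\int a\,dz$. The divergence term has compact support in $z$. The last term integrates to zero because $J$ is affine in $z$, and $\kappa,\kappa_0$ are centered probability densities.

Second, $\Psi$ pushes $b$ forward to $\mu$. For smooth $f$, integrate by parts in $z$ and then change variables in $y$:
$$
\iint f(\Psi)\,b=\int f\mu'-\iint\kappa J\,(\nabla f\cdot D)(\Psi)=\int f\mu'+\int f\operatorname{div}D=\int f\mu .
$$

Third, $c\le b\le C$. Since $\operatorname{div}_z[D(\Psi)]=-\ell\,(\mu-\mu')(\Psi)$, we have
$$
b=\kappa J\big(\mu(\Psi)-A^{-1}\big)+A^{-1}\kappa_0J-\nabla_z(\kappa J)\cdot\frac{D(\Psi)}\ell . \tag{11}
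$$
The first term is nonnegative, and the second is at least $\kappa_0/(2A)$. By (10), the third has modulus at most $C(d)/L$. Fix $L$ so that this is at most $\kappa_0/(4A)$.

Put $q=b/\int b\,dz$. Given $x$, draw $z\sim\kappa$, solve $\Psi(y,z)=x$ for $y$, and draw $z'\sim q(y,\cdot)$. Define $\mathsf K_t(x,\cdot)$ as the law of
$$
u=\ell(y)(z-z').
$$
If $x\sim\mu'$, then $(y,z)$ has density $a$, so $(y,z')$ has density $b$. Hence $x+u=\Psi(y,z')$ has law $\mu$. This proves part 1.

**Step 4: derivatives of the kernel.** Write $\partial_0=\partial_t$ and $\lambda_0=1/\tau$. For $1\le i\le d$, write $\partial_i=\partial_{y_i}$ and $\lambda_i=1/(\ell+r)$. Let $\|\cdot\|_*$ be the norm of the dual of $H^1(\mathbb B)$, in the variable $z$. We claim that
$$
\|\partial_iq\|_*\le C\lambda_i. \tag{12}
$$

Differentiate (11). Consider first the derivatives that fall on $J$, on $1/\ell$, or on the explicit time argument of $\mu$ or $D$. By (10) and the hypotheses, these terms are pointwise at most $C\lambda_i$.

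Every other term has the form
$$
T=w(z)\,\partial_i\Psi\cdot(\nabla F)(\Psi).
$$
Here $w$ is compactly supported in $\mathbb B$ and bounded in $C^1$. The function $F$ is $\mu(t,\cdot)$ or a coordinate of $D(t,\cdot)/\ell(t,y)$. On $y+\ell\mathbb B$ it satisfies $|F|\le C$ and $|\nabla F|\le C/r$.

Let $m_i$ be the $C^1(\mathbb B)$ norm of $\partial_i\Psi$. Then $m_0\le C\ell/\tau$, and $m_i\le C$ for $i\ge1$. The pointwise bound on $\nabla F$ gives $\|T\|_*\le Cm_i/r$. On the other hand, $(\nabla F)(\Psi)=-\ell^{-1}\nabla_z[F(\Psi)]$, so integration by parts gives $\|T\|_*\le Cm_i/\ell$. The smaller of the two bounds is at most $C\lambda_i$.

Thus $\|\partial_ib\|_*\le C\lambda_i$. Testing against the constant function bounds $\partial_i\int b\,dz$ in the same way, and (12) follows.

**Step 5: the paths.** Since $\int\partial_iq\,dz=0$, we can solve $-\Delta_zf_i=\partial_iq$ in $\mathbb B$ with zero Neumann data. The fields $W_i=\nabla_zf_i/q$ are smooth in all variables and tangent to $\partial\mathbb B$. By (12), the Poincaré inequality and $q\ge c$,
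$$
\partial_iq+\operatorname{div}_z(qW_i)=0,\qquad\int|W_i|^2q\,dz\le C\lambda_i^2 .
$$

Given a $C^1$ path $x$, draw a single $z\sim\kappa$, and define $y(t)$ by $y(t)-\ell(t,y(t))z=x(t)$. Then $|\dot y|\le C(|\dot x|+\ell/\tau)$. Draw $z'(0)\sim q(0,y(0),\cdot)$, and solve
$$
\dot z'=W_0(t,y,z')+\sum_{i=1}^d\dot y_i\,W_i(t,y,z').
$$
By uniqueness for the continuity equation, $z'(t)$ has density $q(t,y(t),\cdot)$ given $z$. So $u(t)=\ell(t,y(t))(z-z'(t))$ has law $\mathsf K_t(x(t),\cdot)$. It satisfies $|u|\le2\ell$ and
$$
\big(\mathbb E[|\dot u|^2\mid z]\big)^{1/2}\le C\ell\Big(\frac1\tau+\frac{|\dot y|}{\ell+r}\Big).
$$
Since $\ell(t,y)\asymp\ell(t,x)$, this proves (2). The construction uses only an implicit function and an ordinary differential equation, so it is measurable in $x$. ∎

### B.3 Proof of the upper bound in Theorem 4

By (3), it suffices to prove $\mathcal C_\varepsilon(\rho)\le C\mathcal N$ when $\mathcal N=\mathcal N_\varepsilon(\rho)$ is finite.

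**Step 1: intermediate marginals.** We need a smoothing kernel that undoes the remaining noise at low frequencies and keeps densities positive.

Take an even Schwartz probability density $\theta^+$ on $\mathbb R^{1+d}$ with compactly supported Fourier transform. Take an even smooth cutoff $\chi$, compactly supported and equal to $1$ near the origin. Define
$$
\hat\theta(\omega,k)=\hat\theta^+(\omega,k)+\chi\Big(\frac\omega\lambda,\frac k\lambda\Big)\Big(e^{c_H|k|^2/(4H)}-\hat\theta^+(\omega,k)\Big). \tag{13}
$$
The last bracket vanishes at the origin. After dilation by $\lambda$, the correction therefore tends to zero in $C_c^\infty$ as $\lambda\to0$. Dilation does not change the $L^1$ norm of the inverse transform. So we can fix $\lambda$ with $\|\theta-\theta^+\|_1\le1/(2\Lambda^2)$.

Let $\mu_n$ be the result of applying the multiplier $\hat\theta(\tau_n\omega,r_nk)$ to the periodically extended flow $\rho$. It is a smooth $2\Lambda$-bounded flow, and $\mu_n(t)\to\rho_t$ weakly for every $t$. Let $\bar\mu$ be the time average of $\mu_0$, and put
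$$
\mu_0'(t)=\bar\mu*\phi_{v(t)},\qquad\mu_n'=\mu_{n-1}*\phi_{v_{n-1}-v_n}\quad(n\ge1).
$$
Recall that $v$ is $\varepsilon$ times a fixed smooth function. Each pair $(\mu_n',\mu_n)$ satisfies the hypotheses of Proposition 2 with $(\tau,r)=(\tau_n,r_n)$. The constant $A$ depends only on $d,H,\Lambda$, and not on $M$. Let $D_n$ and $\ell_n$ be the corresponding fields and radii. We claim that
$$
\sum_{n\ge0}\tau_n^{-2s}\|\ell_n\|_2^2\le C_M\,\varepsilon\mathcal N, \tag{14}
$$
where $C_M$ may also depend on $M$.

For $n\ge1$, the difference $\mu_n-\mu_n'$ is obtained from $\rho$ by a multiplier $m(\tau_n\omega,r_nk)$. The function $m$ is bounded, compactly supported and independent of $n$. By (13), it vanishes near the origin. Thus $\|D_n\|_{\tau_n,r_n}\le C_M\|D_n\|_2$. A frequency $(\omega,k)$ contributes to $D_n$ only if
$$
\tau_n^{-1}\le C_M\big(|\omega|+(\varepsilon|k|^2)^{1/(2H)}\big).
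$$
Summing a geometric series and using $2s=1+2H$,
$$
\sum_{n\ge1}\tau_n^{-2s}\|D_n\|_2^2\le C_M\sum_{\omega,\,k\ne0}\frac{\big(|\omega|+(\varepsilon|k|^2)^{1/(2H)}\big)^{2s}}{|k|^2}|\hat\rho(\omega,k)|^2\le C_M\,\varepsilon\mathcal N .
$$

For $n=0$, write $\mu_0-\mu_0'=(\mu_0-\bar\mu)+(\bar\mu-\mu_0')$. Both parts have spatial frequencies $\sqrt\varepsilon|k|\le C$. The first has time frequencies $\pi\le|\omega|\le C$, so it is controlled by the first term in the weight of $\mathcal N$. For the second, $(1-e^{-v(t)|k|^2/2})/|k|$ and its time derivatives up to order $d+2$ are at most $C\sqrt\varepsilon$. Hence $\|D_0\|^2_{1,r_0}\le C\varepsilon\mathcal N$, and (14) follows.

**Step 2: the process.** Let $\zeta\sim\bar\mu$, viewed in $[0,1)^d$, be independent of the layers. Starting from $S_{-1}=\zeta$, define
$$
R_n=S_{n-1}+Y_n,\qquad S_n=R_n+U_n .
$$
Here $U_n$ is constructed from the path $R_n$ by Proposition 2, with fresh randomness. The layer $Y_n$ is independent of $S_{n-1}$. By induction, $R_n(t)\sim\mu_n'(t)$ and $S_n(t)\sim\mu_n(t)$ on the torus. In particular, $\|U_n\|\le C\|\ell_n\|_2$.

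To estimate velocities, fix $t$ and $j\le n$. Condition on $\zeta$, on $Y_0,\dots,Y_j$ and on $U_0,\dots,U_{j-1}$. The law of $R_n(t)$ then depends only on $R_j(t)$, because each later step acts at time $t$ through a Markov kernel. Put
$$
\Phi(x)=\mathbb E[\ell_n(t,R_n(t))^2\mid R_j(t)=x].
$$
Given the whole path $Y_j$, the density of $R_j(t)$ lies in $[A^{-1},A]$. Therefore, by (N2),
$$
\mathbb E\big[\ell_n(t,R_n(t))^2|\dot Y_j(t)|^2\big]\le A\,\mathbb E|\dot Y_j(t)|^2\int\Phi\le C\frac{r_j^2}{\tau_j^2}\|\ell_n(t,\cdot)\|_2^2 .
$$

Insert $\dot R_n=\sum_{j\le n}\dot Y_j+\sum_{j<n}\dot U_j$ into (2). Bound $\ell_n/(\ell_n+r_n)$ by $\ell_n/r_n$ on the first sum, and by $1$ on the second. Since $\sum_{j\le n}r_j/\tau_j\le Cr_n/\tau_n$, we obtain
$$
\|\dot U_n\|\le C_1\tau_n^{-1}\|\ell_n\|_2+C_1\sum_{j<n}\|\dot U_j\|,
$$
with $C_1$ independent of $M$. Iterating,
$$
\tau_n^{1-s}\|\dot U_n\|\le C_1\sum_{j\le n}\big((1+C_1)M^{s-1}\big)^{n-j}\tau_j^{-s}\|\ell_j\|_2 .
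$$
Because $H<1/2$, we have $s<1$. Fix $M$ so that $(1+C_1)M^{s-1}\le1/2$. Young's inequality and (14) give
$$
\sum_n\tau_n^{-2s}\big(\|U_n\|^2+\tau_n^2\|\dot U_n\|^2\big)\le C\varepsilon\mathcal N. \tag{15}
$$

**Step 3: absorbing the corrections into finer layers.** Extend each $U_n$ to $\mathbb R$ by a fixed linear operator that is bounded on $L^2$ and on $H^1$. Let $P_m$ be the Fourier projection onto $|\omega|\le1/\tau_m$. Set $V_0=P_0U_0$, and for $m\ge1$ set
$$
V_m=P_mU_m+(P_m-P_{m-1})\sum_{n<m}U_n .
$$
Then $\sum_{m\le n}V_m=P_n\sum_{m\le n}U_m$. Moreover,
$$
\|V_m\|_{L^2(\mathbb R)}\le\|U_m\|_{L^2(\mathbb R)}+\tau_{m-1}\sum_{n<m}\|\dot U_n\|_{L^2(\mathbb R)} .
$$
Using $s<1$ again, Young's inequality and (15) yield
$$
\sum_m\tau_m^{-2s}\,\mathbb E\|V_m\|^2_{L^2(\mathbb R)}\le C\varepsilon\mathcal N. \tag{16}
$$

Define
$$
X^n=\zeta+Y_0+\sum_{m\ge0}\big(Y_{m+1}+\mathbf 1_{\{m\le n\}}V_m\big).
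$$
The shift $V_m$ is determined before $Y_{m+1}$ is drawn, and its frequencies lie in $|\omega|\le1/\tau_m$. By (N3), its squared Cameron–Martin norm for $Y_{m+1}$ is at most $C\varepsilon^{-1}\tau_m^{-2s}\|V_m\|^2_{L^2(\mathbb R)}$.

Apply the entropy chain rule and convexity to the sequence of summands, and then apply data processing to their sum. By (16),
$$
D_{\rm KL}(\operatorname{Law}(X^n)|\mathbb Q^\varepsilon)\le D_{\rm KL}(\bar\mu|1)+C\mathcal N\le C\mathcal N .
$$
The last step uses $D_{\rm KL}(\bar\mu|1)\le\|\bar\mu-1\|_2^2\le C\mathcal N$.

**Step 4: the limit.** We have
$$
X^n-S_n=\sum_{m>n}Y_m-(I-P_n)\sum_{m\le n}U_m .
$$
The first term tends to zero. For the second, use $\|(I-P_n)f\|_\infty\le C\tau_n^{1/2}\|\dot f\|_{L^2(\mathbb R)}$ and (15). Its supremum has root mean square at most $C\tau_n^{H}\sqrt{\varepsilon\mathcal N}$. Hence the law of $X^n(t)$ tends to $\rho_t$ for every $t$.

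Entropy sublevel sets are weakly compact. A subsequential limit of the laws of $X^n$ therefore has marginals $\rho$ and entropy at most $C\mathcal N$. ∎

### B.4 Proof of the upper bound in Theorem 5

Repeat (13) on $\mathbb R^d$, with $1$ in place of the exponential. This gives a kernel $\vartheta$ whose transform is compactly supported and equals $1$ near the origin. Its dilates map $\Lambda$-bounded densities to $2\Lambda$-bounded ones.

Let $l_k(t)$ be the piecewise linear interpolation of the values $\hat\Pi_i(k)$. Let $\delta(t)$ be the distance from $t$ to the grid. Define a $2\Lambda$-bounded flow through the snapshots by
$$
\hat\rho_t(k)=f_k(t)=\hat\vartheta\big(\sqrt\varepsilon\,\delta(t)^Hk\big)\,l_k(t).
$$
By Theorem 4 and (3), it suffices to bound $\mathcal N_\varepsilon(\rho)$. We do so one spatial frequency at a time.

Put $T_k=(\varepsilon|k|^2)^{-1/(2H)}$ and $Z_k=\sum_i|\hat\Pi_i(k)|^2$. The cutoff in $f_k$ equals $1$ for $\delta(t)\le cT_k$ and vanishes for $\delta(t)\ge CT_k$. It is $C/T_k$-Lipschitz.

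Suppose first that $cT_k\ge1/N$. Then $f_k=l_k$ and $\|f_k\|_2^2\le Z_k/N$. Furthermore,
$$
\iint\frac{|l_k(t)-l_k(u)|^2}{|t-u|^{1+2s}}\,dt\,du\le\frac C{N^2}\sum_{i\ne j}\frac{|\hat\Pi_i(k)-\hat\Pi_j(k)|^2}{|t_i-t_j|^{1+2s}} .
$$
For equal or adjacent grid cells, this follows from the slopes and $s<1$. For other pairs of cells, it follows from convexity. Since $1+T_k^{-1}\le CN$, (T3) shows that these frequencies contribute at most a constant times the expression in Theorem 5.

Suppose now that $cT_k<1/N$. Then $\|f_k\|_2^2\le CT_kZ_k$ and $\|\dot f_k\|_2^2\le CZ_k/T_k$. By interpolation, the squared $H^s$ seminorm of $f_k$ is at most
$$
CT_k^{1-2s}Z_k=C\varepsilon|k|^2Z_k.
$$
So this frequency contributes at most $CZ_k$ to $\mathcal N_\varepsilon(\rho)$. This is the required bound, because $\min\{1+T_k^{-1},N\}\ge cN$. ∎

### B.5 Proof of Corollary 6

The first inequality holds because $(\gamma_t,\gamma_u)$ projects to a coupling of $\rho_t$ and $\rho_u$.

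For the second, put $H=\sigma-1/2$, and apply Section B.3 to $\rho^\delta=\rho*\phi_\delta$. Let $\gamma^{n,\varepsilon,\delta}=\zeta+\sum_{m\le n}V_m$. Only terms with $\tau_m^{-1}\ge|\omega|$ contribute at frequency $\omega$. Hence Cauchy–Schwarz, (16) and (3) give
$$
\mathbb E\Big\|\sum_{m\le n}V_m\Big\|^2_{H^\sigma(\mathbb R)}\le C\varepsilon\mathcal N_\varepsilon(\rho^\delta)\le C\big(\mathcal A_\sigma(\rho)+\varepsilon\mathcal F_\varepsilon(\rho^\delta)\big).
$$
For fixed $\delta$, the last term tends to zero with $\varepsilon$. The process $\gamma^{n,\varepsilon,\delta}$ differs from $X^n$ by $\sum_mY_m$, whose root mean square at each time is $O(\sqrt\varepsilon)$.

The embedding of $H^\sigma(0,1)$ into $C([0,1])$ is compact. We may therefore take subsequential weak limits as $n\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. The limit has marginals $\rho$, and lower semicontinuity gives the energy bound. ∎

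### B.6 Proofs of the examples

*Proof of Proposition 7.* The flow is $2$-bounded, and $\mathcal N_\varepsilon$ is finite for the index $H$. So its cost is finite by Theorem 4.

For an index $H'<H$, the spatial energy diverges, and Proposition 3(2) gives infinite cost.

For $H'>H$, choose $\sigma$ strictly between $H+\frac12$ and $\min(1,H'+\frac12)$. The function $t\mapsto\int\cos(2\pi x_1)\,d\rho_t$ is a multiple of $\sum_jj^{-2}2^{-js}\cos(2^j\pi t)$, which is not in $H^\sigma(0,1)$. Integration against a Lipschitz function is Lipschitz for $W_2$. So $\mathcal A_\sigma(\rho)=\infty$, and Proposition 3(1) applies.

Finally, suppose the cost is finite for some Brownian schedule. Then $\rho$ is a monotone reparametrization of a flow of finite Brownian cost, and (1) shows that it has finite $W_2$ length. The series above would then have bounded variation. This is impossible, since $s<1$ and its coefficients are not $O(2^{-j})$. ∎

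*Proof of Proposition 8.* For part 1, write $W_2(\rho^V_t,\rho^V_u)=w(V(t-u))$. The function $w$ is periodic, Lipschitz and not identically zero, with $w(0)=0$. A change of variables gives $\mathcal A_s(\rho^V)\asymp V^{1+2H}$, while $\mathcal F_1(\rho^V)$ does not depend on $V$. If $f>0$, apply Theorem 4.

Suppose $f$ vanishes on an open interval. For any continuous process $X$ with marginals $\rho^V$, the path $X^1_t-Vt$ avoids that interval at all rational times, and hence at all times. The lifted increment $X^1_1-X^1_0$ is therefore at least $V-1$. Under the reference this increment is standard Gaussian. Data processing and (T1) give the bound $(V-1)^2/2$.

For part 2, let $\zeta$ have density $1+\frac12\cos(2\pi x_1)$, and let $\mathbf e$ be the first coordinate vector. The process
$$
X_t=\zeta+Vt\,\mathbf e+\sum_{n\ge1}Y_n(t)
$$
has marginals $\rho^V$ with $f(x)=1+\frac12e^{-2\pi^2v_0}\cos(2\pi x)$. It is obtained from $\zeta+Y_0+\sum_{n\ge1}Y_n$ by shifting the last sum by the path $Vt\,\mathbf e-Y_0(t)$.

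By (N3), that sum has spectral density at least $c(1+|\omega|)^{-2s}$. Since $s<2$, its Cameron–Martin norm on $[0,1]$ is bounded by a constant times the $H^2$ norm. The entropy of $X$ is therefore $O(V^2)$. On the other hand, $|\hat\rho^V(2\pi V,2\pi\mathbf e)|$ is a positive constant, so $\mathcal N_1(\rho^V)\ge cV^{2s}$. ∎

## C Related work

**Diffusions with prescribed marginals.** Carlen [4] constructed diffusions with given marginals under a finite energy condition. Dawson and Gärtner [6] identified the large deviation rate for empirical flows. Föllmer [5] and Cattiaux and Léonard [7] connected these questions with entropy minimization. Baradat and Léonard [14] study the structure of minimizers for Markov references. Theorem 4 treats a reference that is neither Markov nor a semimartingale. In return it requires density bounds and gives a comparison rather than an identity.

**Fractional generative models.** Our question comes from Nobis et al. [1], whose bridges constrain two times. The reduction of Knochenhauer [2] concerns what the noisy state reveals about the data. It does not assert that the observed process has the marginals of its Brownian twin, so it is consistent with Proposition 7. Hu, Ramanan and Salkeld [15] prove a mimicking theorem and entropy formulas for processes driven by fBM. They start from a given process, whereas we start from marginals and construct one.

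**Fractional superposition.** Abedi [13] constructs energy-minimizing particle representations of fractional Sobolev curves in Wasserstein space. These realize the energy of the curve exactly under a compatibility condition on optimal couplings. Corollary 6 needs no compatibility, but assumes density bounds and loses a constant.

**Techniques.** Definition 1 is a finite-range decomposition of a standard kind; see [16]. Using drifts adapted to scale rather than to time is an idea of Barashkov and Gubinelli [17]. Proposition 2 draws on the flux construction of Dacorogna and Moser [18], on Brenier's generalized flows, in which particles spread and refocus [19], and on the regularized distance of [20, Chapter VI]. The new ingredient is the velocity bound (2). Its constant is independent of the size of the displacement, which allows infinitely many corrections to be composed.
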